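# Worst-Case Recovery of Unweighted Undirected Graphs from Initial-Visit Emitting Random Walks Takes Θ(n log n) Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Start a random walk at a uniformly chosen vertex of an unknown graph, and record only the order in which it discovers the vertices. Such censored lists are the output of the initial-visit emitting random walk (INVITE), a model of human memory search. The first two items of a list always form an edge, but later consecutive items need not. How much is the rest of the list worth?

We answer this question for worst-case exact recovery of connected, unweighted, undirected graphs on $n$ vertices. For every $2\le L\le n$, $\Theta(n^2\log n/L)$ lists of length $L$ are necessary and sufficient. Complete lists therefore improve on first edges by a factor of order $n$, and no estimator does better. A polynomial-time estimator attains the bound by using a few known edges as a clock for the hidden walk. Under a maximum degree bound $\Delta\ge3$, the answer is $\Theta(n\Delta\log n/L)$ whenever $L\le\Delta+1$.

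Two further constructions show where the gain ends. Graphs of maximum degree three can still require $\Omega(n/\log n)$ complete lists. Directed graphs can require $\Omega(n^2\log n)$ complete lists, so for them first edges are already optimal up to a constant.

## 1 Learning a Memory Network from Censored Lists

In a verbal fluency task, a participant names as many members of a category as possible without repeating any. One account of the responses is that the participant performs a random walk on a semantic network and speaks only on reaching a new word [1]. Jun, Zhu, Rogers, Yang and Yuan [9] named this process INVITE. They showed how to compute its likelihood and proved that the maximum likelihood estimate (MLE) is consistent. They left its convergence rate open.

Consistency does not show that the whole list is useful. The First-Edge estimator (FE) of [2] reads two items per list and is consistent too. Jun et al. expected FE to waste information, and supported this with simulations on unweighted undirected graphs with a uniform start. We ask how large the waste is in that setting.

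There is reason to expect it to be small. For epidemic cascades, Abrahao et al. [2] proved that FE is optimal up to logarithmic factors in the worst case, even when infection times are observed. Moreover, consecutive items of a censored list can be very misleading. In a star, almost all of them are non-adjacent.

We make two contributions. First, we prove lower bounds that apply to every estimator, the MLE included. Lists of length $L$ can improve on FE by a factor of at most $O(L)$. Small degrees do not bring the number of lists much below $n$. For directed graphs there is no worst-case improvement beyond a constant. Second, we show that for undirected graphs the factor $L$ is attained for all $L\le\Delta+1$, with no assumption on mixing, regularity or girth.

Section 2 presents the bounds and the estimator. Section 3 compares them with other observation schemes, and Section 4 reviews earlier work. Complete proofs are in the supplementary material.

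## 2 The Number of Lists Needed

Let $n\ge4$ and $3\le\Delta\le n-1$. Let $\mathcal G_{n,\Delta}$ be the set of connected simple graphs on $V=\{1,\dots,n\}$ with maximum degree at most $\Delta$. Write $N(x)$ for the neighborhood of $x$, $d(x)$ for its degree, and $x\sim y$ for adjacency. Logarithms are natural.

The walk starts at a uniform vertex and repeatedly moves to a uniform neighbor. Its *censored list* $(a_1,\dots,a_n)$ gives the vertices in order of first visit. A *list of length $L$* is the prefix $a_{1:L}$, where $2\le L\le n$. No times are observed, and different lists are independent.

Let $m^*(n,\Delta,L)$ be the least $m$ for which some estimator, given $m$ lists of length $L$, outputs $G$ with probability at least $3/4$ for every $G\in\mathcal G_{n,\Delta}$. Recovering $G$ is equivalent to estimating its transition matrix with entrywise error below $1/(2\Delta)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $3\le\Delta\le n-1$ and $2\le L\le n$,*
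$$c\left(\frac{n\Delta\log n}{L}+\frac{n\log(2n/L)}{\log L}\right)\le m^*(n,\Delta,L)\le C\left(\frac{n\Delta\log n}{L}+n\log n\right).$$

Theorem 1 combines Theorems 2, 3 and 5 below. Its two sides are always within a factor $O(\log^2 n)$ of each other, and they match in the following range.

**Corollary 1.** *If $L\le\Delta+1$, then $m^*(n,\Delta,L)=\Theta(n\Delta\log n/L)$. In particular, over all connected graphs, $m^*(n,n-1,L)=\Theta(n^2\log n/L)$ for every $2\le L\le n$.*

In this range only the total number of words, $mL$, matters.

### 2.1 Three Hard Families

Call two vertices *twins* if they have the same neighbors apart from each other. Once both twins have been visited, an edge between them acts as a self-transition, and self-transitions do not affect a censored list [9, Theorem 4]. The edge can therefore be detected only between the visit to the first twin and the visit to the second. Hiding one such edge in a chain of near-cliques gives the first bound.

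**Theorem 2.** *For all $3\le\Delta\le n-1$ and $2\le L\le n$,*
$$m^*(n,\Delta,L)\ge\frac{n\Delta\log n}{240\,L}.$$

For bounded degree and complete lists, Theorem 2 only asks for order $\log n$ lists. Far more are needed. Place two twins at the end of a long path. A walk that arrives along the path almost always lists them consecutively, whether or not they are adjacent.

**Theorem 3.** *For all $n\ge4$ and $2\le L\le n$,*
$$m^*(n,3,L)\ge\frac{n\log(2n/L)}{48\log L}.$$

In a directed graph, a state can have many outgoing arcs and yet be visited only after all their endpoints have been listed. Its arcs are then essentially learned only from the lists that start there.

**Theorem 4.** *Let $n\ge8$. Consider strongly connected loopless directed graphs on $V$, with a uniform start and uniform moves along outgoing arcs. An estimator that recovers each such graph with probability at least $3/4$ needs at least $n^2\log(n/2)/56$ complete lists.*

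Every arc opens a list with probability at least $1/n^2$. Hence FE recovers any such directed graph from $\lceil 3n^2\log n\rceil$ lists with probability at least $1-1/n$, and Theorem 4 is tight.

### 2.2 When the Next Item Is Informative

We return to undirected graphs. Define the *load* at position $k$ by
$$w_k=\sum_{i=2}^{k-1}\frac1{d(a_i)},\qquad w_1=w_2=0 .$$
While the load is small, detours through listed vertices are too weak to imitate an edge.

**Lemma 1.** *Fix a prefix $a_{1:k}$ of positive probability with $k<n$. Let $u=a_k$, let $v$ be unlisted, and put $p=\mathbb P(a_{k+1}=v\mid a_{1:k})$. Then:*

1. *$p\ge \mathbb 1\{u\sim v\}/d(u)$.*
2. *If $w_k\le1/100$, then $p\le3/d(u)$.*
3. *If $w_k\le1/100$ and $d(u)\ge100$, then $p\le(\mathbb 1\{u\sim v\}+0.57)/d(u)$.*

The load omits $a_1$ on purpose. In $K_{2,n-2}$, the two hubs can only be approached through vertices of degree two. The price of this omission is the constant $0.57$, which is small enough to separate edges from non-edges.

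We also need every vertex to occur often enough at small load. Set
$$\gamma=1/7200,\qquad \tau=\min\{1,L/\Delta\}.$$

**Lemma 2.** *For distinct $u,v$, let $F_{uv}$ be the event that, for some $k\le L-1$, we have $a_k=u$, $v\notin a_{1:k}$ and $w_k\le\gamma$. Then*
$$\mathbb P(F_{uv})\ge\frac{\gamma\tau\, d(u)}{16\,n}.$$

FE sees $u$ in a useful position with probability $1/n$. Lemma 2 raises this to order $\tau d(u)/n$, which is the source of the gain. Its proof uses time reversal, and this is where symmetry of the graph is essential.

### 2.3 Estimation with Known Edges as a Clock

The load is not observable, because the degrees are unknown. Nor can it be computed from first edges: $O(n\log n)$ lists start only $O(\log n)$ times at a typical vertex, whose degree may be of order $n$.

Instead we learn a few neighbors of each vertex and count how often a list uses these known edges. If $\lambda$ neighbors of $x$ are known, the item after $x$ is one of them with probability about $\lambda/d(x)$. The count therefore tracks $\lambda w_k$.

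Put $\ell=\lceil6\log n\rceil$ and $\lambda=1200\,\ell$. The estimator has three steps.

**Step 1: known edges.** Take $200n\lambda$ lists. For each $x$, let $S_x$ consist of the first $\lambda$ distinct second items among the lists starting at $x$, or all of them if there are fewer. Call $x$ *full* if $|S_x|=\lambda$. If some $S_x$ is empty, stop with an arbitrary output.

**Step 2: the clock.** For each remaining list, define
$$\xi_i=\begin{cases}\mathbb 1\{a_{i+1}\in S_{a_i}\}&\text{if $a_i$ is full,}\\ \lambda/|S_{a_i}|&\text{otherwise,}\end{cases}\qquad Z_k=\sum_{i=2}^{k-1}\xi_i .$$
Position $k$ is *trusted* if $k\le L-1$ and $Z_k\le2\ell$. This depends only on $a_{1:k}$ and the sets $S_x$.

**Step 3: thresholding.** For $u\ne v$, consider the remaining lists in which $u$ has a trusted position and $v$ does not precede $u$. Let $\widehat p_{uv}$ be the fraction of these lists in which $v$ immediately follows $u$, or $0$ if there are no such lists. Output
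$$\widehat N(u)=\begin{cases}S_u&\text{if }|S_u|<100,\\ \{v\neq u:\ \widehat p_{uv}\ge0.6\max_{z\ne u}\widehat p_{uz}\}&\text{otherwise.}\end{cases}$$

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for every $G\in\mathcal G_{n,\Delta}$ and $2\le L\le n$. Given $m\ge C(1+\Delta/L)\,n\log n$ lists of length $L$, the estimator returns $\widehat N(u)=N(u)$ for all $u$ with probability at least $1-1/n$. It does not need to know $\Delta$, and it uses $O(mL^2+n^2)$ arithmetic operations.*

Here is an outline of the proof. With high probability, the clock trusts every position $k\le L-1$ with load at most $\gamma$, and no position with load above $1/100$ (Lemma 5 in the supplement). Lemma 2 then provides order $d(u)\log n$ trials for each pair $(u,v)$. By Lemma 1, $d(u)\widehat p_{uv}$ lies in $[0.99,1.59]$ for neighbors and is at most $0.59$ for non-neighbors. The relative threshold separates these two ranges without knowledge of $d(u)$.

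## 3 Comparisons

**First edges and complete lists.** The table gives the worst-case number of lists for exact recovery of unweighted graphs with a uniform start.

| Class | First edges only | Complete lists |
|---|---|---|
| Connected undirected | $\Theta(n^2\log n)$ | $\Theta(n\log n)$ |
| Connected undirected, $\Delta=3$ | $\Theta(n\log n)$ | $\Omega(n/\log n)$ and $O(n\log n)$ |
| Strongly connected directed | $\Theta(n^2\log n)$ | $\Theta(n^2\log n)$ |

**Uncensored walks.** Suppose the first $L$ states of each walk were observed, repeats included. Compare $K_n$ with the $\binom n2$ graphs obtained by deleting one edge. In such a graph, each state of the walk is an endpoint of the deleted edge with probability at most $2/(n-2)$. By (1) in the supplement, the divergence from $K_n$ is at most $2L/(n-2)^2$ per walk. Lemma 3 there shows that $\Omega(n^2\log n/L)$ walks are needed. Thus, in the worst case over connected graphs, $L$ censored words are worth at least a constant fraction of $L$ uncensored states.

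**Other initial distributions.** Suppose the start has an unknown distribution with smallest entry $\pi_{\min}>0$. Then $O((1+\Delta/L)\log n/\pi_{\min})$ lists suffice. To see this, let $m_0$ be the sample size in Theorem 5. Draw $m_0$ independent uniform vertices, and for each take an unused list that starts there. By Chernoff bounds, with high probability no vertex is drawn more than $2m_0/n$ times, and $\lceil4m_0/(n\pi_{\min})\rceil$ lists supply that many starts at every vertex.

## 4 Related Work

Repeat censoring as a model of memory search is due to Abbott et al. [1]. Jun et al. [9] proved identifiability and consistency for general transition matrices, without finite-sample bounds. Zemla et al. [12] proposed U-INVITE for estimating an individual's network from few lists and evaluated it empirically. Fried and Mansour [6] count the possible first-visit orders of various graphs. To our knowledge, the best earlier guarantee for exact recovery over $\mathcal G_{n,\Delta}$ is the $O(n\Delta\log n)$ bound for FE, whose proof in [2] applies unchanged to INVITE.

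The closest theoretical work is that of Abrahao et al. [2] on timed cascades. They prove a worst-case lower bound of $\Omega(n\Delta/\log^2\Delta)$ traces by comparing a clique with a clique missing one edge. Theorem 2 borrows that hard instance, although the analysis is different. They also show that $O(\mathrm{poly}(\Delta)\log n)$ traces suffice when cascades reach the whole graph.

Both conclusions are reversed for INVITE. General graphs need only $O(n\log n)$ lists, against $\Omega(n^2/\log^2n)$ cascades. Graphs of degree three need $\Omega(n/\log n)$ lists, against $O(\log n)$ cascades.

First-visit orders also underlie the Markov chain choice model [4, 5]. Gupta and Hsu [7] identify its parameters from exact choice probabilities, and Akcay et al. [3] fit it to partial orders by expectation maximization. Other work learns chains or graphs from uncensored transitions [8, 11], where every observed step is a true edge.

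The tools used here are standard: Fano's inequality [10], exponential supermartingales, and the construction of a continuous-time walk from Poisson clocks.

## 5 Discussion

Three limitations remain. First, when $L$ is much larger than $\Delta$, the bounds in Theorem 1 can differ by a factor of up to order $\log^2n$. We do not know whether $O(n/\log n)$ complete lists suffice for bounded degree.

Second, Theorem 5 concerns unweighted graphs and an estimator other than the MLE. The lower bounds apply to the MLE and to any class of chains containing our examples. We have not shown that the MLE attains the upper bound.

Third, the constants in the estimator are large and were chosen to keep the proofs short. Theorem 5 establishes the order of growth, and is not a tuned procedure for existing fluency data.

## References

[1] J. T. Abbott, J. L. Austerweil, T. L. Griffiths. Human memory search as a random walk in a semantic network. *NIPS*, 2012.

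[2] B. Abrahao, F. Chierichetti, R. Kleinberg, A. Panconesi. Trace complexity of network inference. *KDD*, 2013. arXiv:1308.2954.

[3] Y. Akcay, G. Berbeglia, Y.-S. Lin. Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817, 2026.

[4] G. Berbeglia. Discrete choice models based on random walks. *Operations Research Letters*, 2016.

[5] J. Blanchet, G. Gallego, V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 2016.

[6] S. Fried, T. Mansour. Graph labelings obtainable by random walks. arXiv:2304.05728, 2023.

[7] A. Gupta, D. Hsu. Parameter identification in Markov chain choice models. *Theoretical Computer Science*, 2020.

[8] M. Imbrišak, K. Tisanić. Graph reconstruction from random-walk co-visitation: geometric, empirical, and controlled networks. arXiv:2608.05385, 2026.

[9] K.-S. Jun, X. Zhu, T. Rogers, Z. Yang, M. Yuan. Human memory search as initial-visit emitting random walk. *NIPS*, 2015.

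[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] G. Wolfer, A. Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. arXiv:1809.05014.

[12] J. C. Zemla, Y. N. Kenett, K.-S. Jun, J. L. Austerweil. U-INVITE: Estimating individual semantic networks from fluency data. *CogSci*, 2016.

---

# Supplementary Material

## A Results Required for Theorems 2–4

We use the following form of Fano's inequality.

**Lemma 3.** *Let $G_0,\dots,G_M$ be distinct graphs, $M\ge1$, and let $\mu_j$ be the law of one observation under $G_j$. If an estimator using $m$ independent observations is correct with probability at least $3/4$ under each $G_j$, then*
$$\frac mM\sum_{j=1}^M\mathrm{KL}(\mu_j\|\mu_0)\ge\tfrac12\log(2M).$$

*Proof.* Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. For $j\ge1$, let $p_j$ and $q_j$ be the probabilities of outputting $G_j$ under $G_j$ and under $G_0$. Then $p_j\ge3/4$ and $\sum_jq_j\le1/4$. By data processing, $m\,\mathrm{KL}(\mu_j\|\mu_0)\ge\mathrm{kl}(p_j\|q_j)$. By joint convexity and monotonicity, the average of these terms is at least
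$$\mathrm{kl}\left(\tfrac34\,\Big\|\,\tfrac1{4M}\right)\ge\tfrac34\log(3M)-\tfrac14\log4\ge\tfrac12\log(2M).\qquad\square$$

Two further facts are used in each lower bound.

*Stopped trajectories.* Let $P'$ and $P$ be transition matrices with a common initial distribution, and let $T$ be a stopping time that is almost surely finite under both. By the chain rule, the divergence between the laws of the stopped trajectories is
$$\mathbb E_{P'}\sum_{t<T}\mathrm{KL}\big(P'(X_t,\cdot)\,\|\,P(X_t,\cdot)\big).\tag{1}$$
If $P'$ deletes one of $d$ equally likely moves from a state, each visit to that state contributes $\log\frac d{d-1}\le\frac1{d-1}$.

*Merging.* Suppose every state of a set $W$ has been visited. Suppose also that collapsing $W$ to one state turns both walks into Markov chains, and that these chains agree once self-transitions are removed. Then the remainder of the censored list has the same conditional law under both walks. Indeed, it is a function of the collapsed path with consecutive repeats erased. This applies to a pair of twins $W=\{u,v\}$ in two connected graphs that differ only in the edge $uv$.

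## B The Proof of Theorem 2

Take $B=\lfloor n/(\Delta+1)\rfloor$ disjoint blocks. Block $b$ is a clique on $\Delta+1$ vertices with one edge $x_by_b$ removed. Join $y_b$ to $x_{b+1}$ for $b<B$, and attach any leftover vertices as a path hanging from $y_B$. The resulting graph $G_0$ belongs to $\mathcal G_{n,\Delta}$.

In each block, the $\Delta-1$ vertices other than $x_b,y_b$ are mutually adjacent twins of degree $\Delta$. Group them into disjoint pairs $\{u_j,v_j\}$. The total number of pairs is
$$M=B\left\lfloor\frac{\Delta-1}2\right\rfloor\ge\frac n{2(\Delta+1)}\cdot\frac{\Delta+1}5=\frac n{10}.$$
Let $G_j$ be $G_0$ with the edge $u_jv_j$ deleted. It also belongs to $\mathcal G_{n,\Delta}$.

Fix $j$. Let $T_1$ be the first time the walk visits $\{u_j,v_j\}$, and let $T_2$ be the first time both have been visited. Let $E_j$ be the event that one of the two is among the first $L$ items. The trajectory up to $T_1$ has the same law under $G_j$ and $G_0$, and it determines $E_j$.

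Stop the trajectory at $T_2$ on $E_j$, and at $T_1$ otherwise. Off $E_j$, the stopped trajectory determines the observed list. On $E_j$, merging shows that the rest of the list has the same conditional law under both graphs. By data processing, $\mathrm{KL}(\mu_j\|\mu_0)$ is therefore at most the divergence (1) of the stopped trajectories.

Under $G_j$ the twins are non-adjacent, so each return to the pair is equally likely to be at either twin. The number of visits to the first twin during $[T_1,T_2)$ is thus geometric with mean $2$. Hence
$$\mathrm{KL}(\mu_j\|\mu_0)\le\frac{2\,\mathbb P_{G_0}(E_j)}{\Delta-1}.$$

The pairs are disjoint, so $\sum_j\mathbb P_{G_0}(E_j)\le L$. The average divergence is at most
$$\frac{2L}{M(\Delta-1)}\le\frac{30L}{n\Delta}.$$
Since $2M\ge\max\{2,n/5\}$, we have $(2M)^4\ge n$. Lemma 3 now gives $m\ge n\Delta\log n/(240L)$. $\square$

## C The Proof of Theorem 3

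Let $M=\max\{1,\lfloor n/(L+2)\rfloor\}$. Partition $V$ into $M$ parts, each of size at least $L+2$ if $M\ge2$. On each part, place a path $x_1,\dots,x_R$ and two further vertices $u,v$ forming a triangle with $x_1$. Then $R\ge2$ always, and $R\ge L$ if $M\ge2$. Join the far ends $x_R$ of consecutive parts.

This gives $G_0\in\mathcal G_{n,3}$. Let $G_j\in\mathcal G_{n,3}$ be obtained by deleting the edge $uv$ of part $j$.

Fix $j$ and reveal the trajectory up to its first visit to $\{u,v\}$. This portion has the same law under both graphs. If the twin reached has position at least $L$, the observed list is already determined.

Otherwise at most $L-2$ vertices precede that twin. The walk has then never been outside part $j$, since entering from outside requires visiting $R\ge L$ path vertices. The preceding vertices are thus $x_1,\dots,x_r$ for some $0\le r\le L-2$. A start at a twin gives $r=0$, and a start at $x_i$ gives $r\ge i$. By symmetry, say the twin reached is $u$.

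Now reveal the next item. If $r=R$, which requires $M=1$, the next item is $v$ under both graphs. If $r<R$, it is $v$ or $x_{r+1}$. We compute the probability of $x_{r+1}$.

- Under $G_j$, the walk moves from $u$ to $x_1$, and $u$ is a dead end. Gambler's ruin on the path $v,x_1,\dots,x_{r+1}$ gives $1/(r+1)$.
- Under $G_0$, let $h$ be the probability of hitting $x_{r+1}$ before $v$. Harmonicity gives $h(x_i)=(3i-1)h(u)$ for $1\le i\le r+1$. Hence $h(u)=1/(3r+2)$.

Revealing the next item therefore adds divergence at most
$$\mathrm{kl}\left(\frac1{r+1}\,\Big\|\,\frac1{3r+2}\right)\le\frac{\log3}{r+1}.$$

If the next item is $x_{r+1}$, also reveal the trajectory from that moment until $v$ is reached. Under $G_j$, each arrival at $\{u,v\}$ is equally likely to be at either twin, so the expected number of visits to $u$ in this portion is $1$. By (1), this adds $(\log2)/(r+1)$ in expectation.

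Both twins have now been visited, and by merging the rest of the list adds nothing. The total conditional divergence is at most $(\log6)/(r+1)\le2/(r+1)$. Averaging over the start gives
$$\mathrm{KL}(\mu_j\|\mu_0)\le\frac2n\left(2+\sum_{i=1}^{L-2}\frac1{i+1}\right)\le\frac{2(2+\log L)}n\le\frac{8\log L}n .$$
Since $2M\ge\max\{2,n/(2L)\}$, we have $(2M)^3\ge2n/L$. Lemma 3 completes the proof. $\square$

## D The Proof of Theorem 4

Split $V$ into a core $K$ of size $s=\lceil n/2\rceil-1$, two gates $g,h$, and a set $U$ of size $M=\lfloor n/2\rfloor-1$. Since $n\ge8$, both $M$ and $s-1$ are at least $n/4$. The arcs of $G_0$ are as follows.

- Each core state points to all other core states and to $g$.
- The gate $g$ points to all of $K$ and to $h$.
- The gate $h$ points to all of $U$.
- Each state of $U$ points to all of $K$.

Fix $z\in K$. For $u\in U$, let $G_u$ be $G_0$ with the arc $u\to z$ deleted. All these graphs are strongly connected.

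Let $T$ be the first time all of $K$ has been visited. Collapsing $K$ gives the same Markov chain under $G_u$ and $G_0$. By merging and (1),
$$\mathrm{KL}(\mu_u\|\mu_0)\le\frac{\mathbb E_{G_u}[\text{number of visits to $u$ before }T]}{s-1}.$$

Before first entering $K$, the walk visits $u$ at most once, and only if it starts at $u$, $g$ or $h$. This contributes at most $3/n$.

Between two successive visits to $K$, the walk visits $u$ at most once, and does so with probability $1/(s(s+1)M)$. When $i$ core states are unvisited, a step from the core finds one of them with probability $i/s$. The expected number of core visits before $T$ is therefore at most $\sum_{i=1}^{s-1}s/i\le s(s+1)$. These excursions contribute at most $1/M\le4/n$.

Hence $\mathrm{KL}(\mu_u\|\mu_0)\le(7/n)(4/n)=28/n^2$. Lemma 3 with $2M\ge n/2$ gives the claim. $\square$

## E Results Required for Theorem 5

*Proof of Lemma 1.* Part 1 follows by considering the next step of the walk.

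For the other parts, let $A=\{a_1,\dots,a_{k-1}\}$. For $z\notin A$, define
$$b_z=\sum_{j\ge1}\ \sum_{\substack{x_1,\dots,x_j\in A\\ u\sim x_1\sim\cdots\sim x_j\sim z}}\ \prod_{i=1}^j\frac1{d(x_i)}.$$
Starting from $u$, the first vertex outside $A$ reached at a positive time is $z$ with probability $(\mathbb 1\{u\sim z\}+b_z)/d(u)$. Summing over the number of returns to $u$ gives
$$p=\frac{\mathbb 1\{u\sim v\}+b_v}{d(u)-b_u}.\tag{2}$$

The graph has no loops, so a word $x_1\cdots x_j$ in the sum never contains $a_1$ twice in a row. Such a word is specified by its $r$ letters from $A\setminus\{a_1\}$, together with a choice of whether to insert $a_1$ in each of the $r+1$ gaps. Each inserted letter has weight at most $1$. The words with $r\ge1$ therefore contribute at most
$$\sum_{r\ge1}2^{r+1}w_k^{\,r}=\frac{4w_k}{1-2w_k}\le0.05 .$$

The only other word is $a_1$ itself, of weight $1/d(a_1)\le1$. It occurs in $b_v$ only if $a_1$ is adjacent to both $u$ and $v$, and then its weight is at most $1/2$. Thus $b_u\le1.05$ and $b_v\le0.55$.

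Part 2 is trivial for $d(u)\le3$. For larger degrees it follows from (2), since $1.55/(d(u)-1.05)\le3/d(u)$. Part 3 follows from (2), since $d(u)/(d(u)-1.05)\le1.011$ when $d(u)\ge100$. $\square$

*Proof of Lemma 2.* A start at $u$ implies $F_{uv}$ and has probability $1/n$. This settles $L=2$, where $\tau d(u)\le2$. For $L\ge3$, put
$$t=\tfrac14\min\{\gamma,(L-2)/\Delta\}.$$
Since $L-2\ge L/3$ and $\gamma\le1/3$, we have $t\ge\gamma\tau/4$.

Give every vertex an independent Poisson clock of rate one. When the clock at $z$ rings, move the walker to $z$ if it is currently adjacent to $z$. The sequence of positions is a simple random walk, so it produces the required censored list.

If the start lies outside $\{u,v\}$, let $Y$ be the walk on $G-\{u,v\}$ with the same start, driven by the clocks of the remaining vertices. All degrees below refer to $G$. For $s\le t$, let $B_s$ be the event that:

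- the start lies outside $\{u,v\}$ and $Y_s\in N(u)$;
- $Y$ makes at most $L-3$ jumps during $[0,s]$;
- the sum of $1/d(y)$ over the *destinations* $y$ of these jumps is at most $\gamma$.

The jump rates of $Y$ are symmetric, and each start has weight $1/n$. Reversing time on $[0,s]$ therefore preserves the measure on paths. It follows that
$$\mathbb P(B_s)=\frac1n\sum_{x\in N(u)\setminus\{v\}}\mathbb P_x(J_s\le L-3,\ W_s\le\gamma).$$
Here $J_s$ counts the jumps of $Y$ during $[0,s]$, and $W_s$ sums $1/d(y)$ over their *origins* $y$.

The jump rate at $y$ is at most $d(y)\le\Delta$. Hence $\mathbb E_xJ_s\le\Delta s\le(L-2)/4$ and $\mathbb E_xW_s\le s\le\gamma/4$. By Markov's inequality, each summand is at least $1/2$. Thus $\mathbb P(B_s)\ge(d(u)-1)/(2n)$.

Suppose the clock at $v$ is silent during $[0,t]$, the clock at $u$ first rings at a time $s\le t$, and $B_s$ holds. Then the walker follows $Y$ until time $s$ and next jumps to $u$. At most $L-2$ vertices precede $u$, and $v$ is not among them. Every preceding vertex other than $a_1$ is the destination of a jump, so the load is at most $\gamma$. Hence $F_{uv}$ occurs.

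The clocks at $u$ and $v$ are independent of $Y$. Since $t\le1/4$, we have $e^{-t}(1-e^{-t})\ge t/2$. Adding the case of a start at $u$ gives
$$\mathbb P(F_{uv})\ge\frac1n+e^{-t}(1-e^{-t})\frac{d(u)-1}{2n}\ge\frac{t\,d(u)}{4n}\ge\frac{\gamma\tau\,d(u)}{16n}.\qquad\square$$

**Lemma 4.** *With probability at least $1-1/(2n)$, Step 1 produces sets satisfying, for every $x$,*
$$S_x\subseteq N(x),\qquad|S_x|\ge\min\{d(x),100\},\qquad|S_x|\ge\min\{d(x)/2,\lambda\}.\tag{3}$$

*Proof.* The inclusion always holds. Suppose $j$ neighbors of $x$ have been found and one of the two inequalities still fails. The unfound fraction $(d(x)-j)/d(x)$ is then at least $1/100$. So the next list adds a member to $S_x$ with conditional probability at least $1/(100n)$.

At most $\lambda$ additions are needed. The failure probability for $x$ is therefore at most
$$\mathbb P\big(\mathrm{Bin}(200n\lambda,\,1/(100n))<\lambda\big)\le e^{-\lambda/4}.$$
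A union bound over $x$ finishes the proof. $\square$

**Lemma 5.** *Fix sets $S_x$ of size at most $\lambda$ satisfying (3). With probability at least $1-n^{-4}$, an independent complete list satisfies, for all $k\le n$,*
$$w_k\le\gamma\ \Longrightarrow\ Z_k\le2\ell\ \Longrightarrow\ w_k\le1/100 .$$

*Proof.* We use the maximal inequality for nonnegative supermartingales in the following form. If $Y_i$ is a function of $a_{1:i+1}$ and $\mathbb E[e^{Y_i}\mid a_{1:i}]\le1$, then with probability at least $1-e^{-\ell}$,
$$\sum_{i=2}^{k-1}Y_i\le\ell\quad\text{for all }k\le n.\tag{4}$$

Let $I_i=\mathbb 1\{w_i\le1/100\}$. Let $O_i$ indicate that $a_i$ is not full, or that at least $\lambda/2$ members of $S_{a_i}$ are absent from $a_{1:i}$. Both indicators are functions of $a_{1:i}$. We apply (4) to the following $n+2$ sequences:

- (a) $Y_i=I_i\big(\xi_i-6\lambda/d(a_i)\big)$.
- (b) $Y_i=I_i\big(\mathbb 1\{a_{i+1}\in S_x\}-6\lambda/d(a_i)\big)$, one sequence for each $x\in V$.
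- (c) $Y_i=O_i\big(\lambda/(4d(a_i))-\xi_i\big)$.

We first check the moment condition. A Bernoulli variable $\beta$ of mean $p$ satisfies $\mathbb Ee^\beta\le e^{2p}$ and $\mathbb Ee^{-\beta}\le e^{-p/2}$.

When $I_i=1$, Lemma 1(2) shows that the next item lies in any given set of size at most $\lambda$ with conditional probability at most $3\lambda/d(a_i)$. This verifies (b), and also (a) when $a_i$ is full.

When $a_i$ is full and $O_i=1$, Lemma 1(1) gives $\mathbb P(\xi_i=1\mid a_{1:i})\ge\lambda/(2d(a_i))$. This verifies (c) when $a_i$ is full.

When $a_i$ is not full, (3) gives $\lambda/d(a_i)\le\xi_i\le2\lambda/d(a_i)$. In this case $Y_i\le0$ in both (a) and (c).

Thus (4) holds for all these sequences, except with probability at most $(n+2)e^{-\ell}\le n^{-4}$. Assume that it does.

If $w_k\le\gamma$, then $I_i=1$ for all $i\le k$. Sequence (a) gives $Z_k\le6\lambda\gamma+\ell=2\ell$. This is the first implication.

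If $i\ge2$ and $w_i\le1/100$, then sequence (b) shows that, for every $x$,
$$|S_x\cap\{a_1,\dots,a_i\}|\le2+6\lambda w_i+\ell\le2+73\ell\le\lambda/2 .$$
In particular, $O_i=1$.

Now let $k$ be the first index with $w_k>1/100$, if there is one. Then $O_i=1$ for $2\le i\le k-1$, and sequence (c) gives
$$Z_k\ge\lambda w_k/4-\ell>3\ell-\ell=2\ell .$$
Since $Z_k$ is nondecreasing in $k$, the second implication follows. $\square$

## F The Proof of Theorem 5

Condition on an outcome of Step 1 that satisfies (3). The remaining lists are independent of this outcome. Their number is $m_2\ge C_2\,n\log n/\tau$, where $C_2$ can be made as large as we wish by increasing $C$.

If $|S_u|<100$, then (3) forces $S_u=N(u)$, so the output for $u$ is correct. Consider a vertex $u$ with $|S_u|\ge100$. Then $d(u)\ge100$ and $n>100$.

For $v\ne u$, let $E_{uv}$ be the event that $u$ has a trusted position and $v$ does not precede it. Put
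$$q_{uv}=\mathbb P(E_{uv}),\qquad p_{uv}=\mathbb P(v\text{ immediately follows }u\mid E_{uv}).$$

**Number of trials.** A start at $u$ implies $E_{uv}$, so $q_{uv}\ge1/n$. Lemma 5 gives $q_{uv}\ge\mathbb P(F_{uv})-n^{-4}$. Adding these inequalities and applying Lemma 2,
$$q_{uv}\ge\tfrac12\,\mathbb P(F_{uv})\ge\frac{\gamma\tau\,d(u)}{32n}.\tag{5}$$

**Success probabilities.** The event $E_{uv}$ is determined by the prefix ending at $u$. Hence $p_{uv}$ is an average of the conditional probabilities in Lemma 1. By Lemma 5, prefixes with load above $1/100$ have weight at most
$$n^{-4}/q_{uv}\le n^{-3}\le0.01/d(u)$$
in this average. Parts 1 and 3 of Lemma 1 then give
$$\mathbb 1\{u\sim v\}\le d(u)\,p_{uv}\le\mathbb 1\{u\sim v\}+0.58 .\tag{6}$$

**Concentration.** Let $n_{uv}$ count the remaining lists in which $E_{uv}$ occurs. It is binomial with mean $m_2q_{uv}$. By (5) and a Chernoff bound, for large enough $C_2$,
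$$n_{uv}\ge\frac{C_2\gamma}{64}\,d(u)\log n$$
except with probability at most $n^{-4}$.

Given $n_{uv}$, the count $n_{uv}\widehat p_{uv}$ is binomial with parameters $n_{uv}$ and $p_{uv}\le1.58/d(u)$. Bernstein's inequality gives
$$\mathbb P\left(|\widehat p_{uv}-p_{uv}|>\frac{0.01}{d(u)}\ \Big|\ n_{uv}\right)\le2\exp\left(-\frac{n_{uv}}{32000\,d(u)}\right).$$
For large enough $C_2$, this is at most $n^{-4}$ whenever the preceding lower bound on $n_{uv}$ holds. By a union bound, all the pairs under consideration satisfy $|\widehat p_{uv}-p_{uv}|\le0.01/d(u)$, except with probability at most $2n^{-2}\le1/(2n)$.

**Thresholding.** On this event, (6) shows that $d(u)\widehat p_{uv}\in[0.99,1.59]$ for every neighbor $v$, and $d(u)\widehat p_{uv}\le0.59$ for every non-neighbor. Since $u$ has a neighbor,
$$0.594\le0.6\,d(u)\max_{z\ne u}\widehat p_{uz}\le0.954 .$$
The threshold lies strictly between the two ranges, so $\widehat N(u)=N(u)$. Together with Lemma 4, the total failure probability is at most $1/n$.

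**Running time.** Store the sets $S_x$ in an $n\times n$ table. Each list then takes $O(L)$ operations for the clock. It takes $O(L^2)$ operations to record its trusted vertices, their successors, and the vertices preceding them. The count $n_{uv}$ is the number of trusted occurrences of $u$ minus the number of those preceded by $v$. Thresholding takes $O(n^2)$ further operations. $\square$
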